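\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\OF}{\mathcal{O}(F)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{\bf On the Stability of Continuous Maximum Entropy Distributions:\\ A Wasserstein Inequality on Adjoint Orbits}
\author{Claude}
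\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each point $A$ inside the convex hull of an adjoint orbit $\OF$ of a compact Lie group $G$ is the mean of a unique maximum entropy distribution $\nu_A$ on the orbit.
Leake and Vishnoi \cite{LV2} showed how to compute $\nu_A$, with guarantees that deteriorate as $A$ nears the boundary.
We ask whether $\nu_A$ itself becomes unstable there, and we prove that it does not.
In the Wasserstein distance of the K\"ahler metric of the orbit, replacing arbitrary distributions by the maximum entropy distributions with the same means expands distances by at most a factor $\Lambda_G$, which depends neither on the means nor on $F$.
This is an analogue of Gelbrich's inequality for Gaussians.
We also prove $W_2(\nu_A,\nu_{A'})\le\Lambda_G\|A-A'\|^{1/2}$, where the exponent is optimal, and we identify the limiting distributions on the boundary.
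For the unitary, symplectic and odd orthogonal groups, $\Lambda_G$ is polynomial in the dimension, and for the unitary groups a polynomial loss is necessary.
The proof combines stochastic localization with a correlation inequality obtained from the Harish-Chandra formula.
\end{abstract}

\tableofcontents

\section{Introduction}

A compact connected Lie group $G$ acts on its Lie algebra $\g$ by the adjoint action, and the orbit $\OF$ of any $F\in\g$ carries a unique invariant probability measure $\mu_F$.
For $G=\mathrm U(n)$ the orbits are, up to a factor $i$, the sets of Hermitian matrices with a fixed spectrum.
Given $A$ in the relative interior of the orbitope $\hull\OF$, the distribution with mean $A$ that is closest to $\mu_F$ in Kullback-Leibler divergence is
\[
  d\nu_A(X)\ \propto\ e^{\langle Y,X\rangle}\,d\mu_F(X)
\]
for a suitable dual variable $Y$.
Leake and Vishnoi computed $Y$, first for projections \cite{LV1} and then for general adjoint orbits \cite{LV2}.
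They assume that $A$ is at distance $\eta>0$ from the boundary, and their running time and their bound on $\|Y\|$ are polynomial in $\eta^{-1}$.

\paragraph{The problem considered here.}
In applications the mean is known only approximately.
\emph{Does an approximation to $A$ determine $\nu_A$ approximately, uniformly in $\eta$ and in the orbit?}
There are reasons for doubt.
Near the boundary $Y$ diverges and $\nu_A$ collapses onto sets of lower dimension, at many different rates simultaneously.
On the boundary the entropy program has no solution.
Stability in total variation already fails on the two-sphere, where the distributions with means $(1-\eps)F$ and $(1-2\eps)F$ stay a constant distance apart as $\eps\to0$.
For the von Neumann entropy, maximum entropy inference can even be discontinuous \cite{WK}.

\paragraph{Two model cases.}
For distributions on finite sets of lattice points, Straszak and Vishnoi \cite{SV} proved stability in total variation up to the boundary, under a condition on the facets of the marginal polytope.
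Their theorem has no direct analogue here, by the example above.
On Euclidean space, the maximum entropy distribution with given first and second moments is Gaussian.
Gelbrich \cite{Gelbrich} proved that replacing two distributions by the Gaussians with the same moments does not increase their Wasserstein distance.
So in that setting no rule for choosing a distribution with prescribed moments is more stable than maximum entropy.

\paragraph{Our contribution.}
Theorem \ref{thm:main} proves Gelbrich's conclusion on every adjoint orbit, up to a factor depending only on $G$, and gives the optimal H\"older exponent of $A\mapsto\nu_A$.
We know of no earlier quantitative estimate for these distributions that is uniform up to the boundary.
The proof uses the following tools.
\begin{enumerate}
\item \textbf{Scales on the Dynkin diagram (Section \ref{sec:scales}).}
A max-min formula attaches a length $\delta_k$ to each simple root.
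These lengths describe the covariance of $\nu_A$ up to polynomial factors.
\item \textbf{A correlation inequality (Theorem \ref{thm:K}).}
The numerator of the Harish-Chandra formula is log-concave on the Weyl chamber, as follows from \cite{BL,BBO1}.
We strengthen this to a sign condition on its mixed logarithmic derivatives, which shows that different scales interact weakly.
\item \textbf{Stochastic localization (Sections \ref{sec:loc} and \ref{sec:block}).}
An orbit lies on a sphere, so Eldan's localization process \cite{Eldan,EM} never leaves the maximum entropy family.
A Bochner inequality along this process bounds the effect of a change in $Y$, one scale at a time.
\item \textbf{A maximum principle (Sections \ref{sec:inverse} and \ref{sec:app}).}
Passing from $Y$ to $A$ means inverting the covariance.
The FKG inequality on Gelfand-Tsetlin patterns lets us do this with polynomial loss in types $A$, $B$ and $C$.
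\end{enumerate}
In Section \ref{sec:app} we deduce that the Wasserstein distance between maximum entropy ensembles of pure states is equivalent to the Bures distance.
We also give the algorithm of \cite{LV2} a guarantee that does not involve $\eta$.

\paragraph{Connection to transport inequalities.}
Logarithmic Sobolev inequalities for Gibbs measures on Grassmannians and related manifolds were recently obtained in \cite{Capel}, with constants depending on nondegeneracy parameters of the potential.
Such inequalities bound $W_2^2$ by a multiple of the Kullback-Leibler divergence.
Even with an absolute constant this would not answer our question, because in the example above the divergence does not tend to zero.

\section{Preliminaries}

We write $d=\dim G$, and $x\lesssim y$ means $x\le c\,d^{c}y$ for an absolute constant $c$.
A symmetric operator $H$ is identified with the form $H(\xi,\xi')=\langle H\xi,\xi'\rangle$.
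Outside the statement of Theorem \ref{thm:main}, we take $\g$ to be simple and $F\ne0$.

\subsection{Lie theory preliminaries}

See \cite{Knapp} for standard facts on compact groups and root systems.

\paragraph{Roots.}
Fix a Cartan subalgebra $\h$, of dimension $r$.
We regard roots as vectors of $\h$ and write $\alpha(X)=\langle\alpha,X\rangle$.
The invariant inner product is scaled so that long roots have $\|\alpha\|^2=2$; hence $\|[\xi,X]\|\le\sqrt2\|\xi\|\|X\|$.
Sums over $\alpha$ run over the $N$ positive roots.
We have an orthogonal decomposition $\g=\h\oplus\bigoplus_\alpha\m_\alpha$, written $X=X_0+\sum_\alpha X_\alpha$.
Each $\m_\alpha$ is a plane on which $\ad_H$, for $H\in\h$, acts as $\alpha(H)$ times a fixed quarter turn.

Let $\alpha_1,\dots,\alpha_r$ be the simple roots and $\omega_1,\dots,\omega_r$ the dual basis.
Then $1\lesssim\|\omega_k\|\lesssim1$, $\langle\omega_j,\omega_k\rangle>0$ and $\alpha(\omega_k)\in\{0,\dots,6\}$.
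The indices $k$ are the nodes of the Dynkin diagram, which is a tree, and $\bar I$ denotes a set of nodes $I$ together with its neighbors.
The \emph{support} $\{k:\alpha(\omega_k)>0\}$ of a positive root is connected, and the sum of the simple roots along any path is a root.

\paragraph{Weyl chambers.}
Every $Y\in\g$ has a unique conjugate $\lambda(Y)\in\h$ which is \emph{dominant}, meaning that all $\alpha_k$ are nonnegative on it.
The map $\lambda$ is $1$-Lipschitz.
We call $Y$ \emph{regular} if no root vanishes on $\lambda(Y)$; the other points form a set of codimension three.
We take $F$ dominant.
By Kostant's theorem \cite{Kostant}, $\OF$ projects onto the convex hull of the Weyl orbit of $F$.
Therefore, on the orbitope,
\[
  D_k(X):=\langle\omega_k,F-X\rangle\ge0,\qquad F-X_0=\sum_kD_k(X)\,\alpha_k .
\]
Two vectors of $\h$ are \emph{aligned} if they lie in a common closed Weyl chamber, or equivalently if no root takes strictly opposite signs on them.

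\begin{definition}[\textbf{Chamber-positive forms}]
A symmetric form $H$ on $\h$ is \emph{chamber-positive} if $H(\xi,\xi')\ge0$ for all aligned $\xi,\xi'$.
\end{definition}

\noindent
Such forms are positive semidefinite, and each $\alpha\otimes\alpha$ is an example.

\paragraph{The K\"ahler metric.}
Put $|\ad_X|=(-\ad_X^2)^{1/2}$.
In the Kirillov-Kostant-Souriau K\"ahler metric of $\OF$, the tangent vector $[\xi,X]$ has squared length
\[
  |\xi|_X^2:=\langle\xi,|\ad_X|\,\xi\rangle\ \le\ \|\xi\|\,\|[\xi,X]\| .
\]
We write $\partial_\xi f$ for the derivative of $f$ along $[\xi,X]$ and $|\nabla f|$ for the length of its gradient, so $|\partial_\xi f|\le|\nabla f|\,|\xi|_X$.
The linear function $\langle\ell,X\rangle$ has gradient of length $|\ell|_X$.
On orbits of projections this metric is induced by the Frobenius norm.
In general, squared Euclidean distances are at most $\sqrt2\|F\|$ times squared K\"ahler distances.

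\subsection{Probabilistic preliminaries}

\paragraph{The Wasserstein distance.}
$W_2(\mu,\mu')^2$ is the least expected squared K\"ahler distance over all couplings of $\mu$ and $\mu'$.
A smooth family of smooth positive probability densities satisfies (see \cite[Chapter 8]{Villani})
\begin{equation}\label{eq:BB}
  W_2(\rho_0,\rho_1)\le\int_0^1\sup_f\frac{\left|\frac{d}{ds}\int f\,d\rho_s\right|}{\left(\int|\nabla f|^2d\rho_s\right)^{1/2}}\,ds .
\end{equation}

\paragraph{The Duistermaat-Heckman measure.}
We use the following description of the projection of $\mu_F$ to $\h$.

\begin{theorem}[{\cite[Section 5]{BBO2}}]\label{thm:DH}
For regular $F$, the law of $X_0$ under $\mu_F$ is an affine image of the uniform measure on a convex polytope of dimension $N$.
\end{theorem}

\noindent
After tilting by $e^{\langle Y,X\rangle}$ with $Y\in\h$, the law of $X_0$ is thus log-concave.
Borell's lemma \cite{Borell} gives $\|x\|_{L^4}\le c\|x\|_{L^1}$ for every affine function $x$ of $X_0$.
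By continuity this holds for all $F$.

\section{Our Framework and Results}

\subsection{The Maximum Entropy Family}

For $Y\in\g$ define
\[
  \Phi(Y)=\log\int e^{\langle Y,X\rangle}d\mu_F(X),\qquad d\rho_Y=e^{\langle Y,X\rangle-\Phi(Y)}d\mu_F .
\]
Our $Y$ is the negative of the dual variable in \cite{LV2}.
The measure $\rho_Y$ has mean $m(Y)=\nabla\Phi(Y)$ and covariance $C=\nabla^2\Phi(Y)$, and $\E_Y$ denotes its expectation.
The map $m$ is an equivariant diffeomorphism from $\g$ onto the interior of the orbitope, and $\nu_{m(Y)}=\rho_Y$.

Let $Y$ be regular and dominant, and write $A=m(Y)$.
By equivariance $A\in\h$, the operator $C$ preserves $\h$, and $C$ acts on $\m_\alpha$ as the scalar
\[
  c_\alpha=\alpha(A)/\alpha(Y).
\]
Since $C$ is positive definite, $A$ is dominant.

\subsection{Main Result}

\begin{theorem}[\textbf{Stability}]\label{thm:main}
Let $G$ be a compact connected Lie group of dimension $d$, with the above normalization on each simple component of $\g$.
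There is a constant $\Lambda_G$ such that, for every $F\in\g$, the map $A\mapsto\nu_A$ extends continuously to $\hull\OF$, and the following hold for all $A,A'\in\hull\OF$.
\begin{enumerate}
\item[(a)] $W_2(\nu_A,\nu_{A'})\le\Lambda_G\,\|A-A'\|^{1/2}$.
\item[(b)] $W_2(\nu_A,\nu_{A'})\le\Lambda_G\,W_2(\mu,\mu')$ for all probability measures $\mu,\mu'$ on $\OF$ with means $A,A'$.
\end{enumerate}
If $\g$ has no simple component $\mathfrak{so}(2n)$ with $n\ge4$, one can take $\Lambda_G=d^{O(1)}$.
In all cases one can take $\Lambda_G=d^{O(\operatorname{rank}G)}$.
\end{theorem}

\noindent
For $A$ on the boundary, $\nu_A$ is a maximum entropy distribution on an orbit of a subgroup (Proposition \ref{prop:boundary}).

\begin{remark}[\textbf{Sharpness}]
The exponent in (a) is optimal on every nontrivial orbit.
Indeed, $\nu_F$ is the point mass at $F$.
For $A=(1-\theta)F$ we have $\int\|X-F\|^2d\nu_A=2\|F\|\|F-A\|$, and so $W_2(\nu_A,\nu_F)^2\ge\sqrt2\|A-F\|$.
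For $\mathrm{SU}(n)$ with $n$ odd, the constant in (b) is at least $cn^{1/4}$ (Proposition \ref{prop:lower}).
\end{remark}

To prove the theorem we fix a smooth function $f$ on $\OF$ and set
\[
  u(Y)=\E_Yf,\qquad v=\nabla u=\Cov_Y(f,X),\qquad \kappa(Y)=(\E_Y|\nabla f|^2)^{1/2},\qquad \ell=C^{-1}v .
\]
Then $\ell$ is the gradient of $A\mapsto\int f\,d\nu_A$.
In view of \eqref{eq:BB} we must bound $\ell$ in terms of $\kappa$, which takes four steps.
\begin{enumerate}
\item Determine the scales of $\rho_Y$.
\item Bound $v$ at each scale.
\item Invert the covariance without mixing the scales.
\item Integrate along paths in the orbitope.
\end{enumerate}

\section{Proof of the Main Result}

We first assemble the proof from the statements in the subsections below.
The orbit, its metric and $\nu_A$ are products over the simple components on which $F$ is nonzero.
The quantity $W_2^2$ is additive for product measures, and in general it is at least the sum of its values on the marginals.
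It therefore suffices to treat simple $\g$.

\textbf{(1) Determine the scales.}
For dominant $Y$, put $a_k=\alpha_k(F)$ and $y_k=\alpha_k(Y)$.
Let $[k,j]$ be the path from $k$ to $j$, with its endpoints.
For a node $k$, and for a positive root $\alpha$ with support $I$, define
\[
  \delta_k=\max_j\ \min\Big(a_j,\ \min_{i\in[k,j]}\frac1{y_i}\Big),\qquad
  R_\alpha=\alpha(F)+\sum_{k\in\bar I}\delta_k .
\]
These are positive continuous functions on the closed chamber, and $D_k(A)\lesssim\delta_k$ by Lemma \ref{lem:upper}.

\textbf{(2) Bound $v$ at each scale.}
Proposition \ref{prop:block} gives $|\langle\omega_k,v\rangle|\lesssim\kappa\,\delta_k^{3/2}$.

\textbf{(3) Invert the covariance.}
Write $\ell=\sum_k\alpha_k(\ell)\,\omega_k+\sum_\alpha\ell_\alpha$.
Proposition \ref{prop:inverse} gives
\begin{equation}\label{eq:ell}
  |\alpha_k(\ell)|\lesssim\Lambda\kappa\,\delta_k^{-1/2},\qquad \|\ell_\alpha\|\lesssim\kappa\,R_\alpha^{-1/2}.
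\end{equation}
Here $\Lambda=d^{O(r)}$ in general.
By Section \ref{sec:app}, $\Lambda=1$ in types $A$, $B$, $C$, and exceptional types have $r\le8$.
These estimates are proved for regular $Y$, and they extend to all dominant $Y$ by continuity.

\textbf{(4) Integrate.}
Let $\eta(A)$ be the distance from $A$ to the boundary, so that $\eta(A)\le D_k(A)/\|\omega_k\|\lesssim\delta_k$.
Let $\mu$ be any distribution with mean $A$.
The bounds in Lemma \ref{lem:length} are affine in $X$, so $\int|\omega_k|_X^2d\mu\lesssim\delta_k$ and $\int|\ell_\alpha|_X^2d\mu\lesssim R_\alpha\|\ell_\alpha\|^2$.
Thus \eqref{eq:ell} yields
\begin{equation}\label{eq:two}
  \|\ell\|\lesssim\Lambda\kappa\,\eta(A)^{-1/2}\qquad\text{and}\qquad\Big(\int|\ell|_X^2\,d\mu\Big)^{1/2}\lesssim\Lambda\kappa .
\end{equation}
By conjugation, these hold for every interior $A$.

For a unit vector $\xi$, the variable $\langle\xi,X\rangle$ under $\mu_F$ has mean $0$ and variance $\|F\|^2/d$, and it is at least $-\|F\|$.
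Its maximum is therefore at least $\|F\|/d$.
So the orbitope contains the ball of that radius about $0$, and
\begin{equation}\label{eq:shrink}
  \eta((1-\theta)A)\ge\theta\|F\|/d\qquad(0\le\theta\le1).
\end{equation}
For interior $A,A'$, take $\theta=\|A-A'\|/(2\|F\|)$ and follow the polygon $A$, $(1-\theta)A$, $(1-\theta)A'$, $A'$.
By \eqref{eq:BB}, \eqref{eq:two} and \eqref{eq:shrink},
\[
  W_2(\nu_A,\nu_{A'})\lesssim\Lambda\int_0^\theta\frac{\|F\|\,ds}{\sqrt{s\|F\|}}+\Lambda\frac{\|A-A'\|}{\sqrt{\theta\|F\|}}\lesssim\Lambda\|A-A'\|^{1/2}.
\]
The Wasserstein space is complete, so this gives both the extension and (a).

For (b), let $\gamma:[0,1]\to\OF$ be a random minimizing geodesic whose endpoints form an optimal coupling of $\mu$ and $\mu'$.
The point $A_s=(1-\theta)\E\gamma(s)$ is interior, and it is the mean of $(1-\theta)\operatorname{Law}(\gamma(s))+\theta\mu_F$.
With $\ell$ and $\kappa$ evaluated at $A_s$, Cauchy-Schwarz and \eqref{eq:two} give
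\[
  |\langle\ell,\dot A_s\rangle|\le(1-\theta)\,\E\big[|\ell|_{\gamma(s)}|\dot\gamma|\big]\lesssim\Lambda\kappa\,W_2(\mu,\mu').
\]
Apply \eqref{eq:BB} and let $\theta\to0$. \qed

\subsection{Scales}\label{sec:scales}

In this subsection $Y$ is regular and dominant.
Define two forms on $\h$ by
\begin{equation}\label{eq:K}
  K_0=\sum_\alpha\frac{\alpha\otimes\alpha}{\alpha(Y)^2},\qquad K=K_0-C|_\h .
\end{equation}
Theorem \ref{thm:K}, whose proof is independent of this section, says that $K$ is chamber-positive.
In particular $C|_\h\preceq K_0$.
Hence $\frac d{ds}\langle Y,m(sY)\rangle\le N/s^2$, and integration over $s\ge1$ gives
\begin{equation}\label{eq:gap}
  \sum_ky_kD_k(A)=\langle Y,F-A\rangle\le N .
\end{equation}

\begin{lemma}[\textbf{Lengths}]\label{lem:length}
Let $X\in\OF$. Then $|\omega_k|_X^2\lesssim D_k(X)$.
If $\alpha$ has support $I$ and $\Xi_\alpha(X):=\alpha(F)+\sum_{k\in\bar I}D_k(X)$, then $\|X_\alpha\|\lesssim\Xi_\alpha(X)$, and $|\xi|_X^2\lesssim\Xi_\alpha(X)$ for all unit $\xi\in\R\alpha\oplus\m_\alpha$.
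\end{lemma}
\begin{proof}
Write $X=\Ad_gF$.
For fixed $g$, the quantities $|\xi|_X^2$, $D_k(X)$ and $\Xi_\alpha(X)$ are linear in the dominant vector $F$.
To bound lengths we may thus take $F=\omega_j$.
Then $|\ad_X|$ has integer eigenvalues, so $|\xi|_X^2\le\|[\xi,X]\|^2$.

For a unit vector $\zeta$, the function $s\mapsto D_k(\Ad_{\exp s\zeta}X)$ is nonnegative, and its second derivative is $\lesssim1$.
Its squared derivative is therefore $\lesssim$ its value.
This gives $\|[\omega_k,X]\|^2\lesssim D_k(X)$, and hence the first claim.

If $j\in I$, then $\Xi_\alpha\ge1$ and the bound on $|\xi|_X$ is trivial.
Otherwise $|\alpha(X)|\lesssim\Xi_\alpha\lesssim1$.
If the support of a root $\beta$ contains some $k\in\bar I$, then $\|X_\beta\|^2\le\|[\omega_k,X]\|^2\lesssim\Xi_\alpha$.
All other $X_\beta$ commute with $\xi$.
So $\|[\xi,X]\|^2\lesssim\Xi_\alpha$.

Finally, for general $F$, the bound on $X_\alpha$ follows from $|\langle X,[\alpha,\xi]\rangle|\le|\alpha|_X|\xi|_X$ with $\xi\in\m_\alpha$.
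\end{proof}

\begin{definition}[\textbf{Blocks}]
A \emph{$\delta$-block} for $Y$ is a pair $(I,J)$ of disjoint sets of nodes such that $\bar I\subseteq I\cup J$, $a_i\le\delta$ on $I$, and $y_j\ge1/\delta$ on $J$.
A positive root is \emph{cold} if its support meets $J$.
We let $\Pi$ be the orthogonal projection onto
\[
  V=\spn\{\omega_k:k\in I\cup J\}\ \oplus\bigoplus_{\alpha\text{ supported in }I}\m_\alpha .
\]
\end{definition}

\noindent
Cold roots satisfy $\alpha(Y)\ge1/\delta$.
Any other root is supported either in $I$ or in the complement of $I\cup J$.
In the first case $\R\alpha\oplus\m_\alpha$ lies in the subalgebra $V$, and in the second case it commutes with $V$ and is orthogonal to it.
So $V$ is invariant under $\ad\h$, and under $\ad\m_\alpha$ whenever $\alpha$ is not cold.

Every node $k$ belongs to a $\delta$-block with $\delta=2\delta_k$.
If $y_k>1/\delta$, take $(\emptyset,\{k\})$.
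Otherwise let $I$ be the component of $k$ in $\{i:y_i\le1/\delta\}$ and put $J=\bar I\setminus I$.
The definition of $\delta_k$ then forces $a_i<\delta$ on $I$.

\begin{lemma}[\textbf{Upper bounds}]\label{lem:upper}
For a $\delta$-block, $D_k(A)\lesssim\delta$ for all $k\in I\cup J$, and $\|\Pi C\|\lesssim\delta^2$.
In particular, $D_k(A)\lesssim\delta_k$ and $|C(\omega_j,\omega_k)|\lesssim\delta_k^2$ for all $j,k$.
\end{lemma}
\begin{proof}
For $k\in J$ use \eqref{eq:gap}.
Put $w=\sum_{i\in I}D_i(A)\alpha_i$.
For $i\in I$ we have $\alpha_i(F-A)\le a_i\le\delta$, and hence $\alpha_i(w)\lesssim\delta$.
Therefore $\|w\|^2\lesssim\delta\sum_{i\in I}D_i(A)\lesssim\delta\|w\|$, which proves the first claim.

Borell's lemma and Lemma \ref{lem:length} now give $C(z,z)\lesssim\delta^2\|z\|^2$ for $z\in V$.
It remains to bound $C(z,z')$ for $z\in\h\cap V$ and $z'\in\h\cap V^\perp$, both of norm $1/2$.
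A root that is not cold vanishes on $z$ or on $z'$, so $|K_0(z,z')|\lesssim\delta^2$.
For the same reason, with $\omega=\sum_{j\in J}\omega_j$, the vectors $\omega\pm z$ and $\omega\pm z'$ are aligned for all choices of signs.
Adding $K(\omega+z,\omega\pm z')\ge0$ to $K(\omega-z,\omega\mp z')\ge0$ gives
\[
  |K(z,z')|\le K(\omega,\omega)\le K_0(\omega,\omega)\lesssim\delta^2 .\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Lower bounds}]\label{lem:lower}
For $\xi\in\h$ we have $C(\xi,\xi)\gtrsim\sum_k\delta_k^2\alpha_k(\xi)^2$.
Moreover, $c_\alpha\gtrsim R_\alpha\min(R_\alpha,1/\alpha(Y))$.
\end{lemma}
\begin{proof}
By continuity we may take $F$ regular.
Then $X_0$ is an affine image of a random point $p$ of the polytope in Theorem \ref{thm:DH}.
The density of $p$ is proportional to $e^{-\phi}$, where $\phi=\langle Y,F-X_0\rangle\ge0$.
Let $q$ be a point of the polytope with $\phi(q)\le1$, let $Z\in\h$ be its image, and set $\theta=1/(N+1)$.
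The density of $(1-\theta)p+\theta q$ is at most $(1-\theta)^{-N}e^\theta\le e^2$ times that of $p$.
Taking expectations gives
\[
  \theta\,|\langle\xi,Z-A\rangle|\le e^2\,C(\xi,\xi)^{1/2}.
\]
We may take $Z=F$.
For a positive root $\beta$ we may also take $Z=F-s\beta$ with $s=\min(\beta(F),1/\beta(Y))$, since this point lies between $F$ and its reflection.
Hence $s|\beta(\xi)|\lesssim C(\xi,\xi)^{1/2}$.
Apply this to the sum $\beta$ of the simple roots along the path that attains $\delta_k$, and also to $\beta-\alpha_k$ if it is nonzero.
In both cases $s\gtrsim\delta_k$, and the first claim follows.

Now let $x=\alpha(X)$, and let $I$ be the support of $\alpha$.
The case $Z=F$ gives $\alpha(F)\lesssim\|x\|_{L^2}$.
For $k\in\bar I\setminus I$ we have $|\langle\alpha_k,\alpha\rangle|\gtrsim1$, so $\delta_k\lesssim\|x\|_{L^2}$.
For $k\in I$, the path attaining $\delta_k$ either ends in $I$ or passes through some $k'\in\bar I\setminus I$; accordingly $\delta_k\le\alpha(F)$ or $\delta_k\le\delta_{k'}$.
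Thus $R_\alpha\lesssim\|x\|_{L^2}$.

Since $\mu_F$ is invariant under the reflection in $\alpha$,
\[
  \alpha(A)=\E_Y\big[\,|x|\tanh\big(|x|\,\alpha(Y)/\|\alpha\|^2\big)\big].
\]
By Borell's lemma and the Paley-Zygmund inequality, $|x|\ge\frac12\|x\|_{L^2}$ with probability at least an absolute constant.
So $\alpha(A)\gtrsim R_\alpha\min(1,R_\alpha\,\alpha(Y))$.
\end{proof}

\subsection{Stochastic Localization}\label{sec:loc}

Sample $X$ from $\rho_{Y}$, let $B_t$ be an independent Brownian motion in $\g$, and put
\[
  Y_t=Y+tX+B_t .
\]
Because $\|X\|$ is constant on the orbit, Bayes' rule shows that the conditional law of $X$ given $(Y_s)_{s\le t}$ is $\rho_{Y_t}$.
In its own filtration, $Y_t$ is a diffusion with generator $L=\frac12\Delta+\langle m,\nabla\rangle$; see \cite{EM}.
Both $e^\Phi$ and $ue^\Phi$ are eigenfunctions of $\Delta$ with eigenvalue $\|F\|^2$.
It follows that
\[
  Lu=0\qquad\text{and}\qquad Lv=-Cv .
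\]
We measure the spread of $\rho_Y$ by $\sigma(Y)=(\E_Y\|X-m(Y)\|^{16})^{1/16}$, so that $\|C\|\le\sigma^2$.
Write $\sigma_t$ and $\kappa_t$ for the values at $Y_t$.
For every vector $Z$ we have $\sigma(Y_t)\le2(\E_{Y_t}\|X-Z\|^{16})^{1/16}$.
Taking $Z=m(Y)$ and $Z=(Y_t-Y)/t$ gives the first of the relations
\begin{equation}\label{eq:spread}
  \|\sigma_t\|_{L^{16}}\lesssim\min(\sigma(Y),t^{-1/2}),\qquad \|\kappa_t\|_{L^2}=\kappa(Y),
\end{equation}
and the second is the tower property.

Let $S=\nabla^2u$.
Differentiating $\E_Y[f\circ\Ad_g]=u(\Ad_gY)$, first in $g$ and then in $Y$, gives
\begin{equation}\label{eq:ward}
  \E_Y\partial_\xi f=\langle[\xi,Y],v\rangle,\qquad \Cov_Y(\partial_\xi f,X)=S[\xi,Y]-[\xi,v].
\end{equation}
So the Hessian of $u$ in the root directions is nearly determined by $v$.
In the next proof, this part of the Hessian cancels the drift $-Cv$.

\begin{proposition}[\textbf{Global bound}]\label{prop:global}
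For every $Y$,
\[
  \|v(Y)\|\lesssim\E\int_0^\infty\kappa_t\,\sigma_t^{7/2}\,dt\lesssim\kappa(Y)\,\sigma(Y)^{3/2}.
\]
\end{proposition}
\begin{proof}
The second inequality follows from \eqref{eq:spread} and Cauchy-Schwarz.
For the first, put $\psi=(\|v\|^2+\eps)^{1/2}$.
It is enough to prove
\begin{equation}\label{eq:bochner}
  -L\psi\lesssim\kappa\,\sigma^{7/2},
\end{equation}
since we can then apply It\^o's formula, note that $\E\|v(Y_t)\|\le\|f\|_\infty\E\sigma_t\to0$, and let $\eps\to0$.
Where $v=0$ we have $L\psi\ge0$.
Elsewhere, by conjugation and continuity, we may take $Y$ regular and dominant.
With $\hat v=v/\|v\|$ and $S'=(\Id-\hat v\otimes\hat v)S$, we have
\begin{equation}\label{eq:Lpsi}
  \psi\,L\psi=\tfrac12\|S\|_{HS}^2-\frac{\|Sv\|^2}{2\psi^2}-C(v,v)\ \ge\ \tfrac12\|S'\|_{HS}^2-C(v,v).
\end{equation}

For unit $\xi\in\h$ we have $|\xi|_X^2\le\sqrt2\|X-A\|$, and so $\|\Cov_Y(\partial_\xi f,X)\|\lesssim\kappa\sigma^{3/2}$.
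By \eqref{eq:ward} with $\xi=\alpha$, the vector $v_\perp=v-v_0$ satisfies $\|v_\perp\|\lesssim\kappa\sigma^{3/2}$.
In particular $C(v_\perp,v_\perp)\lesssim\kappa\sigma^{7/2}\|v\|$.

For unit $\xi\in\m_\alpha$ we have $|\xi|_X^2\le\alpha(A)+\sqrt2\|X-A\|$.
Then \eqref{eq:ward} shows, for every unit $e\in\m_\alpha$, that
\begin{equation}\label{eq:Se}
  \|\alpha(Y)Se-\alpha(v_0)e\|\le\eps_\alpha,\qquad\text{where}\quad\eps_\alpha\lesssim\kappa\,\sigma\,(\alpha(A)+\sigma)^{1/2}.
\end{equation}
After enlarging $\eps_\alpha$ the same holds for $S'$, because $|\alpha(v_0)\langle e,\hat v\rangle|\le\sqrt2\|v_\perp\|$.
Each $\m_\alpha$ has dimension two, so
\[
  \tfrac12\|S'\|_{HS}^2\ \ge\ \Sigma:=\sum_\alpha\frac{(|\alpha(v_0)|-\eps_\alpha)_+^2}{\alpha(Y)^2}.
\]
Define $z\in\h$ by $K_0z=Cv_0$.
Since $C|_\h\preceq K_0$, we have $K_0(z,z)\le C(v_0,v_0)$.
Therefore
\begin{equation}\label{eq:Cvv}
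  C(v_0,v_0)=\sum_\alpha\frac{\alpha(z)\alpha(v_0)}{\alpha(Y)^2}\le\tfrac12C(v_0,v_0)+\tfrac12\Sigma+\sum_\alpha\frac{|\alpha(z)|}{\alpha(Y)^2}\,\eps_\alpha .
\end{equation}
We bound the coefficients of the last sum in two ways.
First, $K_0(z,z)\le\sigma^2\|v\|^2$.
Second, let $\zeta$ be a Weyl conjugate of $\sum_k\omega_k$ that is aligned with $z$.
Then $\sum_\alpha|\alpha(z)|/\alpha(Y)^2\le K_0(z,\zeta)=C(v_0,\zeta)\lesssim\sigma^2\|v\|$.
Using also $\alpha(A)\le\sigma^2\alpha(Y)$, we get
\[
  \frac{|\alpha(z)|}{\alpha(Y)^2}\,\eps_\alpha\lesssim\|v\|\min\Big(\sigma^2,\frac\sigma{\alpha(Y)}\Big)\,\kappa\sigma\,\big(\sigma^2\alpha(Y)+\sigma\big)^{1/2}\lesssim\kappa\sigma^{7/2}\|v\| .
\]
By \eqref{eq:Cvv}, $C(v_0,v_0)-\Sigma\lesssim\kappa\sigma^{7/2}\|v\|$.
Now \eqref{eq:Lpsi} gives \eqref{eq:bochner}.
\end{proof}

\subsection{Restrict to a Block}\label{sec:block}

Proposition \ref{prop:global} sees only the overall spread of $\rho_Y$.
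To obtain a bound at scale $\delta$ we follow a $\delta$-block until time $\delta^{-2}$, by which the whole measure has spread $\lesssim\delta$.
We first check that the block survives that long.

\begin{lemma}\label{lem:radial}
Let $Y$ be regular and dominant, and put $Z_t=\lambda(Y_t)-Y-tF$.
Then $\sup_{s\le t}\|Z_s\|$ has $L^{16}$ norm $\lesssim\sqrt t$.
\end{lemma}
\begin{proof}
At any dominant point, $\langle A,F-A\rangle\ge0$, and so
\begin{equation}\label{eq:FA}
  \|F-A\|^2\le\|F\|^2-\|A\|^2=\E_Y\|X-A\|^2\le\sigma^2 .
\end{equation}
Write $Y_t=\Ad_g\lambda(Y_t)$ and put $F_t=\Ad_gF$.
By \eqref{eq:FA} and \eqref{eq:spread}, $\|X-F_t\|$ has $L^{16}$ norm $\lesssim t^{-1/2}$.
For $t\le s\le2t$ we have $\lambda(Y_t+(s-t)F_t)=\lambda(Y_t)+(s-t)F$.
Since $\lambda$ is $1$-Lipschitz,
\[
  \|Z_s-Z_t\|\le t\|X-F_t\|+\|B_s-B_t\| .
\]
The supremum over $s\in[t,2t]$ thus has $L^{16}$ norm $\lesssim\sqrt t$.
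Sum over dyadic intervals.
\end{proof}

\begin{proposition}[\textbf{Bound at one scale}]\label{prop:block}
Let $Y$ be regular and dominant. Every $\delta$-block satisfies $\|\Pi v\|\lesssim\kappa\,\delta^{3/2}$.
In particular $|\langle\omega_k,v\rangle|\lesssim\kappa\,\delta_k^{3/2}$.
\end{proposition}
\begin{proof}
Extend $\Pi$ to a smooth function on the regular set, by letting $\Pi(\Ad_gH)$ be the projection onto $\Ad_gV$ for regular dominant $H$.
Almost surely $Y_t$ stays regular, because Brownian motion misses sets of codimension three.
Let
\[
  \tau=\min\big(\delta^{-2},\ \inf\{t:\|Z_t\|\ge1/(3\delta)\}\big).
\]
Lemma \ref{lem:radial} gives $\mathbb P(\tau\le t)\lesssim\min(1,\delta^2t)^8$.
For $t\le\tau$, every cold root satisfies
\begin{equation}\label{eq:cold}
  \alpha(\lambda(Y_t))\ge\frac1{2\delta}+t\,\alpha(F).
\end{equation}
In particular, $(I,J)$ is a $2\delta$-block for $\lambda(Y_t)$.

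We compute the derivatives of $\Pi$ at a regular dominant point $H$.
They vanish in the directions of $\h$.
For $\xi\in\m_\alpha$, the curve $\Ad_{\exp s\xi}H$ has speed $\alpha(H)\|\xi\|$, and its acceleration at $s=0$ lies in $\h$.
Along it, the first two derivatives of $\Pi$ are $[\ad_\xi,\Pi]$ and $[\ad_\xi,[\ad_\xi,\Pi]]$, which vanish unless $\alpha$ is cold.
Let $\nabla_e$ be the derivative in the direction $e$, where $e$ runs over orthonormal bases of the cold root planes.
Then
\[
  L(\Pi v)=\tfrac12(\Delta\Pi)v+\sum_e(\nabla_e\Pi)Se-\Pi Cv,
  \qquad \|\nabla_e\Pi\|\lesssim\frac1{\alpha(H)},\qquad \|\Delta\Pi\|\lesssim\sum_{\alpha\text{ cold}}\frac1{\alpha(H)^2}.
\]
By Proposition \ref{prop:global}, \eqref{eq:Se} and \eqref{eq:FA}, we have $\alpha(H)\|Se\|\lesssim\kappa\sigma^{3/2}+\kappa\sigma\,\alpha(F)^{1/2}$.
Together with Lemma \ref{lem:upper} and \eqref{eq:cold}, this gives, for $t\le\tau$,
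\[
  \|L(\Pi v)(Y_t)\|\lesssim\delta^2\kappa_t\sigma_t^{3/2}+\sum_{\alpha}\frac{\kappa_t\,\sigma_t\,\alpha(F)^{1/2}}{(\delta^{-1}+t\alpha(F))^2}.
\]
Hence, by \eqref{eq:spread},
\[
  \E\int_0^\tau\|L(\Pi v)(Y_t)\|\,dt\lesssim\kappa\int_0^{\delta^{-2}}\delta^2t^{-3/4}dt+\kappa\sum_\alpha\int_0^\infty\frac{(\alpha(F)/t)^{1/2}\,dt}{(\delta^{-1}+t\alpha(F))^2}\lesssim\kappa\,\delta^{3/2}.
\]
For the terminal value we use Proposition \ref{prop:global}, the strong Markov property, and H\"older's inequality with $\frac12+\frac7{32}+\frac9{32}=1$:
\[
  \E\|v(Y_\tau)\|\lesssim\int_0^\infty\E\big[\kappa_t\sigma_t^{7/2}\mathbf 1_{\tau\le t}\big]dt\lesssim\kappa\int_0^\infty t^{-7/4}\min(1,\delta^2t)^{9/4}\,dt\lesssim\kappa\,\delta^{3/2}.
\]
The function $\Pi v$ is bounded and its drift is integrable up to time $\tau$.
So It\^o's formula expresses $\Pi v(Y)$ as the expected terminal value minus the expected integral of the drift, and the claim follows.
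\end{proof}

\subsection{Inverting the Covariance}\label{sec:inverse}

\begin{proposition}\label{prop:inverse}
For regular dominant $Y$, the bounds \eqref{eq:ell} hold with $\Lambda=d^{O(r)}$.
If $C|_\h$ is chamber-positive, they hold with $\Lambda=1$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:upper} and Borell's lemma, $\|\Xi_\alpha\|_{L^4}\lesssim R_\alpha$.
We combine this with Lemma \ref{lem:length}.
The first identity in \eqref{eq:ward}, with $\xi\in\m_\alpha$, gives $\alpha(Y)\|v_\alpha\|\lesssim\kappa R_\alpha^{1/2}$.
The second, with $\xi=\alpha$, gives $\|v_\alpha\|\lesssim\|\E_Y[X_\alpha\,\partial_\alpha f]\|\lesssim\kappa R_\alpha^{3/2}$.
By Lemma \ref{lem:lower}, $\|\ell_\alpha\|=\|v_\alpha\|/c_\alpha\lesssim\kappa R_\alpha^{-1/2}$.

The symmetric matrix $Q_{jk}=\langle\alpha_j,C^{-1}\alpha_k\rangle$ is the inverse of $(C(\omega_j,\omega_k))$.
We claim that
\begin{equation}\label{eq:Q}
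  |Q_{jk}|\lesssim\Lambda\max(\delta_j,\delta_k)^{-2}.
\end{equation}
Given this, Proposition \ref{prop:block} finishes the proof:
\[
  |\alpha_j(\ell)|\le\sum_k|Q_{jk}|\,|\langle\omega_k,v\rangle|\lesssim\Lambda\kappa\sum_k\frac{\delta_k^{3/2}}{\max(\delta_j,\delta_k)^2}\lesssim\Lambda\kappa\,\delta_j^{-1/2}.
\]
The matrix $(C(\omega_j,\omega_k)/\delta_k^2)$ has entries $\lesssim1$ by Lemma \ref{lem:upper}, and determinant at least $d^{-O(r)}$ by Lemma \ref{lem:lower}.
Its inverse is $(\delta_j^2Q_{jk})$.
Cramer's rule and symmetry give \eqref{eq:Q} with $\Lambda=d^{O(r)}$.

Suppose now that $C|_\h$ is chamber-positive.
Write $z=C^{-1}\alpha_k$ as $\sum_jt_j\,w\omega_j$, with $w$ in the Weyl group and all $t_j\ge0$.
Then
\[
  t_j\,C(w\omega_j,w\omega_j)\le C(z,w\omega_j)=\alpha_k(w\omega_j).
\]
The right side is an integer, so it is at least $1$ whenever $t_j>0$.
Hence $\|z\|\lesssim\sum_jt_j\le\alpha_k(z)$.
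Lemma \ref{lem:lower} gives $\alpha_k(z)=C(z,z)\gtrsim\delta_k^2\alpha_k(z)^2$.
So $\|z\|\lesssim\delta_k^{-2}$, and by symmetry \eqref{eq:Q} holds with $\Lambda=1$.
\end{proof}

\subsection{The Boundary}

The faces of the orbitope are convex hulls of orbits of subgroups \cite{BGH}.
The extension in Theorem \ref{thm:main} respects this structure.

\begin{proposition}\label{prop:boundary}
Let $A\in\hull\OF$ be dominant, let $J=\{k:D_k(A)=0\}$, and let $G_J$ be the centralizer of $\omega=\sum_{k\in J}\omega_k$.
Then $\nu_A$ is the maximum entropy distribution with mean $A$ on the $G_J$-orbit of $F$.
\end{proposition}
\begin{proof}
Since $\nu_A$ has mean $A$, it is supported on the maximizers of $\langle\omega,X\rangle$, and these form the $G_J$-orbit of $F$.
Let $Y^{(n)}$ be the dominant vector with $m(Y^{(n)})=(1-1/n)A$.
By \eqref{eq:gap}, the vectors $H^{(n)}=\sum_{k\notin J}\alpha_k(Y^{(n)})\omega_k$ are bounded, so a subsequence converges to some $H$.
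The measures $e^{-\langle H^{(n)},X\rangle}\rho_{Y^{(n)}}$ are $G_J$-invariant, and hence so is $e^{-\langle H,X\rangle}\nu_A$.
Thus $\nu_A$ is an exponential tilt of the invariant measure on the $G_J$-orbit.
Such a tilt minimizes the divergence among distributions with its mean.
\end{proof}

\section{A Correlation Inequality via the Harish-Chandra Formula}

It remains to prove the property of the form $K$ in \eqref{eq:K} that was used above.
We rely on two known formulas.

\begin{theorem}[\textbf{Harish-Chandra \cite{HC}; Biane, Bougerol and O'Connell \cite[Section 5]{BBO1}}]\label{thm:HC}
Let $F$ and $Y$ be regular and dominant.
Let $P(Y)$ be the probability that a Brownian motion in $\h$ with drift $F$, started at $Y$, remains dominant forever.
Then, for a constant $c_F>0$ and with $w$ running over the Weyl group,
\[
  c_F\,e^{\Phi(Y)}\prod_\alpha\alpha(Y)=\sum_w\det(w)\,e^{\langle wF,Y\rangle}=e^{\langle F,Y\rangle}P(Y).
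\]
\end{theorem}

\noindent
Thus $K=-\nabla^2\log P$, and the inequality $K\succeq0$ is an instance of the Brascamp-Lieb theorem on killed Brownian motion \cite{BL}.
For the stronger statement we use the maximum principle for systems, in the manner of Hamilton \cite{Hamilton}.
Its hypothesis is supplied by the following fact about root systems.

\begin{lemma}\label{lem:null}
If $H$ is chamber-positive and $H(\omega_i,\omega_j)=0$, then $\langle H\omega_i,H\omega_j\rangle\le0$.
\end{lemma}
\begin{proof}
If $\alpha(\xi)\ge0$ for all roots $\alpha$ with $\alpha(\omega_i)>0$, then $\xi$ is aligned with $\omega_i$, so $\langle H\omega_i,\xi\rangle\ge0$.
By Farkas' lemma, $H\omega_i$ is a nonnegative combination of these roots.
Since $H(\omega_i,\omega_j)=0$, only roots with $\alpha(\omega_j)=0$ occur.
Likewise, $H\omega_j$ is a nonnegative combination of roots $\beta$ with $\beta(\omega_j)>0=\beta(\omega_i)$.
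For such a pair, $\alpha-\beta$ has coefficients of both signs, so it is neither zero nor a root.
This forces $\langle\alpha,\beta\rangle\le0$.
\end{proof}

\begin{theorem}[\textbf{Correlation inequality}]\label{thm:K}
For every $F$ and every regular dominant $Y$, the form $K$ is chamber-positive.
\end{theorem}
\begin{proof}
By continuity we may take $F$ regular.
With $B$ a Brownian motion in $\h$, put $U(y)=\sum_k\log(1+e^{-n\alpha_k(y)})$ and
\[
  \varphi_t(y)=-\log\E\exp\Big(\langle F,y+B_t\rangle-\int_0^tU(y+B_s)\,ds\Big).
\]
On each bounded time interval, the spatial derivatives of $\varphi$ of any positive order are bounded.
The Hessian $H=\nabla^2\varphi$ vanishes at $t=0$, and the Feynman-Kac formula gives
\[
  \mathcal DH=-H^2+\nabla^2U,\qquad\text{where}\quad\mathcal D=\partial_t-\tfrac12\Delta+\langle\nabla\varphi,\nabla\rangle .
\]
The chamber-positive forms make up a cone, cut out by the finitely many inequalities $H(w\omega_i,w\omega_j)\ge0$.
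This cone contains $\nabla^2U$, and $\Id$ satisfies all of the inequalities strictly.

Fix a bounded time interval, and put $\tilde H=H+\theta\Id$ with $\theta=\eps e^{Mt}(1+\|y\|^2)^{1/2}$.
Then $\tilde H$ satisfies the inequalities strictly for $t=0$ and for large $\|y\|$.
Suppose there is a first time at which $\tilde H(\omega,\omega')=0$ at some point, for some $\omega=w\omega_i$ and $\omega'=w\omega_j$.
At that point $\mathcal D\tilde H(\omega,\omega')\le0$.
Lemma \ref{lem:null}, applied in the chamber of $w$, gives $H^2(\omega,\omega')\le\theta^2\langle\omega,\omega'\rangle$.
Also $\theta\langle\omega,\omega'\rangle=-H(\omega,\omega')$ is bounded independently of $\eps$ and $M$.
Hence
\[
  \mathcal D\tilde H(\omega,\omega')\ge(\mathcal D\theta-\theta^2)\langle\omega,\omega'\rangle\ge(M-c)\,\theta\,\langle\omega,\omega'\rangle,
\]
with $c$ independent of $\eps$ and $M$.
For $M>c$ this is a contradiction.
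Letting $\eps\to0$ shows that $H$ is chamber-positive.
Equivalently, for aligned $\xi,\xi'$,
\[
  \varphi_t(y+\xi+\xi')+\varphi_t(y)\ge\varphi_t(y+\xi)+\varphi_t(y+\xi').
\]
This inequality is preserved by pointwise limits and by adding affine functions.
As $n\to\infty$ and then $t\to\infty$, the function $\varphi_t(y)+\langle F,y\rangle+t\|F\|^2/2$ converges to $-\log P(y)$ on the open chamber.
Theorem \ref{thm:HC} completes the proof.
\end{proof}

\section{Applications}\label{sec:app}

We now verify that $C|_\h$ is chamber-positive in types $A$, $B$ and $C$, which gives the polynomial bounds in Theorem \ref{thm:main}, and we record some consequences.

\subsection{Unitary groups}

We identify the orbit with a set of Hermitian matrices.

\begin{proposition}\label{prop:A}
For $\mathrm U(n)$ and $\mathrm{SU}(n)$, and for every diagonal $Y$, the form $C|_\h$ is chamber-positive.
\end{proposition}
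\begin{proof}
By continuity, take $F$ regular.
Under $\mu_F$, the eigenvalues of the leading principal submatrices of $X$ are uniform on the Gelfand-Tsetlin polytope \cite{Baryshnikov}.
The partial traces $X_{11}+\dots+X_{kk}$ are sums of these coordinates.
So under $\rho_Y$ the density on the polytope is log-linear, as observed in \cite{LMV}.
The polytope is closed under coordinatewise maximum and minimum.
The continuous FKG inequality \cite{Preston} therefore shows that the partial traces are nonnegatively correlated.
This is the claim for one chamber.
Since $Y$ was an arbitrary diagonal matrix, permuting coordinates gives it for the others.
\end{proof}

\noindent
When $F$ is a projection of rank one, the orbitope is the set of density matrices.
The Bures distance $d_B(A,A')$ is the minimum of $\|M-M'\|_{HS}$ over all factorizations $A=MM^*$, $A'=M'M'^*$.
Here $M$ and $M'$ may be defined on any common Hilbert space, and square matrices attain the minimum \cite{BJL}.

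\begin{corollary}[\textbf{Ensembles of pure states}]
All $n\times n$ density matrices satisfy
\[
  \sqrt2\,d_B(A,A')\le W_2(\nu_A,\nu_{A'})\le n^{O(1)}\,d_B(A,A').
\]
\end{corollary}
\begin{proof}
The distance between two pure states lies between $\sqrt2$ and $\pi/2$ times the least distance between unit vectors representing them.
Any coupling of $\nu_A$ and $\nu_{A'}$ thus gives factorizations, which proves the lower bound.
Conversely, take optimal square matrices $M,M'$.
The matrix $M^*M-M'^*M'$ is traceless, so after multiplying $M$ and $M'$ on the right by the same unitary we may assume that its diagonal vanishes.
Corresponding columns then have equal norms.
Normalizing them gives coupled ensembles $\mu,\mu'$ with means $A,A'$ and $W_2(\mu,\mu')\le\frac\pi2d_B(A,A')$.
Apply Theorem \ref{thm:main}(b).
\end{proof}

\begin{proposition}[\textbf{A polynomial loss is necessary}]\label{prop:lower}
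For $G=\mathrm{SU}(n)$ with $n$ odd, any constant valid in Theorem \ref{thm:main}(b) is at least $cn^{1/4}$, where $c>0$ is absolute.
\end{proposition}
\begin{proof}
Let $F$ be the traceless part of $\operatorname{diag}(\sqrt n,1,\dots,1,-1,\dots,-1)$, with equally many entries $1$ and $-1$.
Fix a unit vector $\xi$.
By Schur's lemma, $T:=\int|\xi|_X^2d\mu_F=\frac2d\sum_\alpha\alpha(F)$.
Let $\mu'$ be the image of $\mu_F=\nu_0$ under the gradient flow of $\langle\xi,X\rangle$ for time $\eps$.
Up to $o(\eps)$, we have $W_2(\mu_F,\mu')\le\eps\sqrt T$, the mean of $\mu'$ is $A'=\eps T\xi$, and the dual variable of $A'$ is $\eps Td\,\xi/\|F\|^2$.

Put $f(\Ad_gF)=\langle\xi,\Ad_g\omega_1\rangle$.
Schur's lemma again gives
\[
  \int f\,d(\nu_{A'}-\nu_0)=\frac{\eps T\langle\omega_1,F\rangle}{\|F\|^2}+o(\eps),\qquad
  \int|\nabla f|^2d\mu_F=\frac2d\sum_{\alpha(\omega_1)=1}\frac1{\alpha(F)}=\Theta(n^{-3/2}).
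\]
By Taylor expansion along an optimal coupling, the first integral is at most $\|\nabla f\|_{L^2(\mu_F)}W_2(\nu_0,\nu_{A'})+O(\eps^2)$.
Here $T=\Theta(1)$ and $\langle\omega_1,F\rangle/\|F\|^2=\Theta(n^{-1/2})$.
Hence $W_2(\nu_0,\nu_{A'})\ge cn^{1/4}\,W_2(\mu_F,\mu')$ for small $\eps$.
\end{proof}

\subsection{Odd orthogonal and symplectic groups}

We reduce these cases to the unitary group.
The identity we use is a continuous relative of the factorizations of Schur functions in \cite{CK}.

\begin{proposition}
For $\mathrm{SO}(2n+1)$ and $\mathrm{USp}(n)$, the form $C|_\h$ is chamber-positive.
\end{proposition}
\begin{proof}
Choose an orthonormal basis $e_i$ of $\h$ in which the roots are multiples of $e_i$ and $e_i\pm e_j$.
By continuity, let $F=(b_1,\dots,b_n)$ and $Y=(x_1,\dots,x_n)$ be generic.
By Theorem \ref{thm:HC},
\[
  e^{\Phi(Y)}\ \propto\ \frac{\det[\sinh(b_ix_j)]}{\prod_jx_j\prod_{i<j}(x_i^2-x_j^2)} .
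\]
As a function of $x_1$, the numerator is a combination of the $2n$ exponentials $e^{\pm b_ix_1}$ that vanishes at the $2n-1$ points $0,\pm x_2,\dots,\pm x_n$.
Such a combination is unique up to a scalar.
The Harish-Chandra numerator for $\mathrm U(2n)$, with spectrum $(\pm b_i)$ and dual variable $(x_1,0,\pm x_2,\dots,\pm x_n)$, is another such combination.
The two denominators also agree up to a factor independent of $x_1$.
So the two log-partition functions have the same derivative in $x_1$.

Let $C'$ be the covariance of the diagonal entries in the unitary problem, indexed by $1,0,\pm2,\dots,\pm n$.
Differentiating once more gives $C_{11}=C'_{11}$ and $C_{1j}=C'_{1,j}-C'_{1,-j}$ for $j\ge2$.
The rows of $C'$ sum to zero, and its off-diagonal entries are nonpositive by Proposition \ref{prop:A}.
Hence $C_{11}\ge\sum_{j\ge2}|C_{1j}|$, and likewise in every row.
A diagonally dominant symmetric matrix is a nonnegative combination of the forms $e_i\otimes e_i$ and $(e_i\pm e_j)\otimes(e_i\pm e_j)$, so it is chamber-positive.
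\end{proof}

\subsection{Other groups}

The exceptional groups have bounded rank, so the general bound $d^{O(r)}$ suffices for them.
For $\mathrm{SO}(2n)$, Theorem \ref{thm:main} holds uniformly in $F$ and $A$, but our constant is $n^{O(n)}$.
We have not been able to decide whether $C|_\h$ is chamber-positive in this case.
By Proposition \ref{prop:inverse}, a positive answer would make $\Lambda_G$ polynomial for every compact group.

\subsection{Computation near the boundary}

Given $F,A\in\h$ with $\eta(A)\ge\eta$, and an oracle for $\Phi$ and its gradient, the algorithm of \cite{LV2} minimizes $\Phi(Y)-\langle Y,A\rangle$ to within $\eps'$.
Its running time is polynomial in $d$, $\eta^{-1}$, $\log(1/\eps')$ and the input length.
Stability turns this into a guarantee on the distribution itself, for every $A$.

\begin{corollary}
In the same model, given any $A\in\h\cap\hull\OF$ and $\eps>0$, one can compute $Y$ with $W_2(\rho_Y,\nu_A)\le\eps$ in time polynomial in $d$, $\Lambda_G$, $\eps^{-1}$ and the input length.
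\end{corollary}
\begin{proof}
Let $\theta=\eps^2/(2\Lambda_G^2\|F\|)$.
If $\theta\ge1$, return $Y=0$.
Otherwise run the algorithm on $(1-\theta)A$ with $\eps'=\theta^2/2$; by \eqref{eq:shrink} we may take $\eta=\eps^2/(2\Lambda_G^2d)$.
The Hessian of the objective is at most $\|F\|^2$, so its gradient at the output has norm at most $\theta\|F\|$.
Thus $\|m(Y)-A\|\le2\theta\|F\|=\eps^2/\Lambda_G^2$, and Theorem \ref{thm:main}(a) applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Baryshnikov} Y. Baryshnikov. GUEs and queues. \emph{Probab. Theory Related Fields} 119, 2001.
\bibitem{BJL} R. Bhatia, T. Jain, and Y. Lim. On the Bures-Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37, 2019.
\bibitem{BBO1} P. Biane, P. Bougerol, and N. O'Connell. Littelmann paths and Brownian paths. \emph{Duke Math. J.} 130, 2005.
\bibitem{BBO2} P. Biane, P. Bougerol, and N. O'Connell. Continuous crystal and Duistermaat-Heckman measure for Coxeter groups. \emph{Adv. Math.} 221, 2009.
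\bibitem{BGH} L. Biliotti, A. Ghigi, and P. Heinzner. Coadjoint orbitopes. \emph{Osaka J. Math.} 51, 2014.
\bibitem{Borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{Capel} \'A. Capel, M. Castrill\'on L\'opez, S. Iblisdir, A. Lucia, P. P\'aez Velasco, and D. P\'erez Garc\'ia. Rapid mixing for Gibbs measures in Riemannian manifolds. arXiv:2606.13453, 2026.
\bibitem{CK} M. Ciucu and C. Krattenthaler. A factorization theorem for classical group characters, with applications to plane partitions and rhombus tilings. In \emph{Advances in Combinatorial Mathematics}. Springer, 2009.
\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.
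\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{Gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147, 1990.
\bibitem{Hamilton} R. S. Hamilton. Four-manifolds with positive curvature operator. \emph{J. Differential Geom.} 24, 1986.
\bibitem{HC} Harish-Chandra. Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.} 79, 1957.
\bibitem{Knapp} A. W. Knapp. \emph{Lie Groups Beyond an Introduction}. Birkh\"auser, 2002.
\bibitem{Kostant} B. Kostant. On convexity, the Weyl group and the Iwasawa decomposition. \emph{Ann. Sci. \'Ecole Norm. Sup.} 6, 1973.
\bibitem{LMV} J. Leake, C. S. McSwiggen, and N. K. Vishnoi. Sampling matrices from Harish-Chandra-Itzykson-Zuber densities with applications to quantum inference and differential privacy. In \emph{STOC}, 2021.
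\bibitem{LV1} J. Leake and N. K. Vishnoi. On the computability of continuous maximum entropy distributions with applications. In \emph{STOC}, 2020.
\bibitem{LV2} J. Leake and N. K. Vishnoi. On the computability of continuous maximum entropy distributions: adjoint orbits of Lie groups. arXiv:2011.01851, 2020.
\bibitem{Preston} C. J. Preston. A generalization of the FKG inequalities. \emph{Comm. Math. Phys.} 36, 1974.
\bibitem{SV} D. Straszak and N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. In \emph{COLT}, 2019.
\bibitem{Villani} C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{WK} S. Weis and A. Knauf. Entropy distance: new quantum phenomena. \emph{J. Math. Phys.} 53, 2012.
\end{thebibliography}

\end{document}
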